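# The Minimum Landauer Cost of Gaussian Linear Regression over Adaptive Number Formats

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Ambrosia, Daniels, DeWeese and Sahai found that fitting a line to $n$ floating-point samples has a Landauer cost nearly proportional to $n$, so that excess risk $\varepsilon$ costs order $k_BT/\varepsilon$. We determine how far the choice of number format can lower this cost. We keep their accounting and their Gaussian data model with known variances. The learner may quantize each sample by any adaptive, possibly randomized rule, and it retains only a short output register. For weights in the unit ball of $\mathbb R^d$, small $\varepsilon$ and $n\ge Cd^3/\varepsilon$, the minimum worst-case cost is, up to absolute constants,
$$k_BT\left(\frac{d^2}{\varepsilon\ln(n\varepsilon)}+\frac{d}{\sqrt\varepsilon}\right).$$
More data therefore makes learning cheaper, down to a floor that no dataset size can lower. For one slope in a fixed compact interval and $1\ll\ln(n\varepsilon)\ll\varepsilon^{-1/2}$, the leading constant is exactly $1$. If feature and label are quantized separately and the interval excludes zero, the constant becomes the largest value of $(1+\mathrm{SNR})^2/(4\,\mathrm{SNR})$ on the interval. If the interval contains zero, separate quantization costs order $k_BT/\varepsilon$ however much data is available.

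## I. Introduction

A learning algorithm reads much more information than it keeps, and Landauer's principle assigns an energetic cost to what it discards [1], [2]. D'Ambrosia et al. [3] evaluated this cost for simple linear regression, using an approximation to the entropy of floating-point numbers that is developed further in [4]. For both least squares and stochastic gradient descent, they found that each sample adds a nearly constant amount, mostly through its mantissa. Weighing this cost against accuracy led them to a finite optimal dataset size.

These conclusions concern one number format. Here, we ask for the cost of the regression task itself: the least Landauer cost of reaching excess risk $\varepsilon$ from $n$ samples, over all algorithms and all ways of quantizing a sample.

Earlier work on estimation under information constraints suggests that only the constant in front of $1/\varepsilon$ could improve. Barnes and Özgür [5] proved that Fisher information is at most linear in the information extracted from the samples, provided the score is sub-Gaussian. Hadar, Liu, Polyanskiy and Shayevitz [6] proved that two parties estimating the correlation of unit-variance Gaussians need a transcript of $(1/2+o(1))/\varepsilon$ nats, even with unlimited data. Neither result settles our question, because the regression score has exponential tails and the variance of the label depends on the slope. For such scores, Barnes, Han and Özgür [7] bounded the Fisher information of a $k$-bit message by $O(k^2)$. Their bound charges at least one bit per sample, whereas the optimal formats below have vanishing entropy per sample.

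Our lower bounds build on the bin-by-bin analysis of the score in [7] and on the van Trees argument [8]. Our constructions wait for rare threshold crossings, an idea that Hadar and Shayevitz [9] used for correlation estimation. They obtained error of order $1/k$ from $k$ bits for Gaussian data, and faster decay for a non-Gaussian family. Related ideas appear in inverse sampling [10], estimation from extreme values [11] and censored regression [12].

Section II defines the model. Section III bounds the information a format can carry in terms of its entropy. Section IV treats one slope, where the minimum cost falls as $1/(\varepsilon\ln(n\varepsilon))$ until it reaches order $1/\sqrt\varepsilon$. It also determines the price of quantizing feature and label separately. Section V gives matching bounds in every dimension once $n\ge Cd^3/\varepsilon$, and Section VI revisits the scaling laws of [3]. The main proofs are in the appendices.

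## II. Preliminaries

The data are independent pairs $(X_i,Y_i)$ with
$$X\sim\mathcal N(0,I_d),\qquad Y=w\cdot X+\xi,\qquad \xi\sim\mathcal N(0,1),$$
where $\xi$ is independent of $X$. For $d=1$ this is the model of [3] in units where $\sigma_x=\sigma_\xi=1$, so $\mathrm{SNR}=w^2$.

An estimate $\hat W$ has generalization error $1+\mathbb E\|\hat W-w\|^2$. A learner is *$\varepsilon$-accurate* on a set $\mathcal W$ if $\mathbb E\|\hat W-w\|^2\le\varepsilon$ for every $w\in\mathcal W$. Entropies are in nats, and energies are in units of $k_BT$.

### A. Physical Implementation

We use the standard accounting convention of [2], [3]. Loading a quantized input into a blank register is free, and each cycle costs its input entropy minus its output entropy.

A *format* is a measurable map from one sample to a finite alphabet. A learner starts in a fixed memory state $M_0$. At step $k$ it chooses a format $Q_k$ according to $k$ and $M_{k-1}$, loads $Z_k=Q_k(X_k,Y_k)$, and replaces $(M_{k-1},Z_k)$ by a function $M_k$ of this pair. After $n$ steps it computes $\hat W$ from $M_n$ and resets everything else.

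All of these maps may depend on a read-only random seed that is independent of the data. Entropies are conditioned on the seed, and errors are averaged over it. Of our constructions, only the one in Section V uses a seed.

Summing over cycles gives the Landauer cost
$$\Delta E(w)=\sum_{k=1}^n\big[H(M_{k-1},Z_k)-H(M_k)\big]+H(M_n)-H(\hat W)=H(Z^n)-H(\hat W),\tag{1}$$
where $Z^n=(Z_1,\dots,Z_n)$ is the *transcript*. The second equality holds because the law of $Z_k$ given the past depends only on $M_{k-1}$.

For a fixed floating-point format, (1) is the expression $nH(X_{fp},Y_{fp})-H(\hat W)$ studied in [3]. In single precision at low SNR, it is about $37$ per sample.

### B. The Minimum Cost

A learner with an unlimited output register could avoid erasure by keeping its transcript. We therefore limit the output to $d\varepsilon^{-1/4}$ bits. This is generous, since our constructions need only $O(d\ln(1/\varepsilon))$ bits. Define
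$$\Delta E^\star(n,\varepsilon)\triangleq\inf\ \sup_{w\in\mathcal W}\Delta E(w),$$
where the infimum is over $\varepsilon$-accurate learners with $n$ samples. A constant format skips a sample at no cost, so $\Delta E^\star$ is nonincreasing in $n$.

For $d=1$, a format is *register-wise* if each of its bins is a product set $A\times B$. This includes any pair of scalar quantizers for $X$ and $Y$, and in particular the architecture of [3]. It also allows the quantizer for one variable to depend on the loaded value of the other.

## III. The Entropy and Information of a Number Format

The score of an unquantized sample is $S=X\xi$. If a format produces the symbol $z$ with probability $p_z$, the score of the loaded symbol $Z$ is
$$U\triangleq\nabla_w\ln p_Z=\mathbb E[S\mid Z].$$
We bound both its second moment, which is the Fisher information, and its first absolute moment. The second moment governs the trade-off with dataset size. The first moment gives the floor. Write $H=H(Z)$ and
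$$\kappa(w)\triangleq\frac{2|w|}{1+w^2}\le1.$$

**Lemma III.1 (Score of a quantized sample, one parameter).** *Let $d=1$. Put $\kappa_0=1$ for an arbitrary format, or $\kappa_0=\kappa(w)$ for a register-wise format. Then $U=U'+U''$, where $U'$ and $U''$ are functions of $Z$ such that, for every $s\ge0$,*
$$\mathbb E|U'|\le\kappa_0H,\qquad \mathbb E\,U'^2\le\kappa_0^2\big(sH+(s+2)e^{-s}\big),\qquad \mathbb E\,U''^2\le17H.$$

**Lemma III.2 (Score of a quantized sample, any dimension).** *For every format and every $s>0$,*
$$\mathbb E\|U\|\le4H,\qquad \big(\mathbb E\|U\|^2\big)^{1/2}\le\sqrt{2sH}+\sqrt{3d\,e^{-s/4}}.$$

Both lemmas are proved in Appendix A. For small $H$, Lemma III.1 permits Fisher information of order $H\ln(1/H)$, which is more than linear in $H$.

## IV. Minimum Landauer Cost of Simple Linear Regression

In this section $d=1$, $\mathcal W$ is a fixed compact interval of positive length, and $L\triangleq\ln(n\varepsilon)$.

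**Theorem IV.1 (Energy, data and accuracy).** *Consider either of the following settings.*

- *(a) All formats are allowed, and $\kappa=1$.*
- *(b) Only register-wise formats are allowed, $0\notin\mathcal W$, and $\kappa=\min_{w\in\mathcal W}\kappa(w)$.*

*Let $\varepsilon\to0$. If $L\to\infty$ and $L\sqrt\varepsilon\to0$, then*
$$\Delta E^\star(n,\varepsilon)=\frac{1+o(1)}{\kappa^2\,\varepsilon\ln(n\varepsilon)}.\tag{2}$$
*If $L\sqrt\varepsilon\to\infty$, then*
$$\frac{1/(3\sqrt3)-o(1)}{\kappa\sqrt\varepsilon}\ \le\ \Delta E^\star(n,\varepsilon)\ \le\ \frac{\pi/\sqrt6+o(1)}{\kappa\sqrt\varepsilon}.\tag{3}$$
*The lower bound in (3) holds uniformly over all $n$.*

**Theorem IV.2 (Separate registers near zero slope).** *Suppose that only register-wise formats are allowed and $0\in\mathcal W$. For all sufficiently small $\varepsilon$ and every $n$,*
$$\Delta E^\star(n,\varepsilon)\ge\frac1{2000\,\varepsilon}.$$
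*Conversely, there is a constant $C$ depending on $\mathcal W$ such that $\Delta E^\star(n,\varepsilon)\le C/\varepsilon$ for small $\varepsilon$ and $n\ge C/\varepsilon$.*

Appendix B proves the lower bounds, and Appendix C gives the constructions.

After a short calibration, the learner of Theorem IV.1 uses a single comparator that fires with probability about $e^{-t}$. Each firing costs about $t$ nats, the entropy of its arrival time. The logarithm of the firing probability changes with $w$ at a rate of about $\kappa t$, so each firing supplies Fisher information of about $\kappa^2t^2$. Rarer events thus give more information per unit of energy.

Two constraints limit $t$. The dataset allows $t\approx L$, which leads to (2). The learner also needs at least one firing, which leads to (3). The upper bound in (3) is attained by reading the slope from the time of a single firing.

With register-wise formats, the construction applies the comparator to the label alone. The resulting penalty in (2) is
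$$\frac1{\kappa^2}=\max_{w\in\mathcal W}\frac{(1+\mathrm{SNR})^2}{4\,\mathrm{SNR}},$$
and the theorem shows that no register-wise scheme does better. The penalty disappears as the interval shrinks to $\mathrm{SNR}=1$ and grows on both sides of that value. By comparison, the floating-point cost in [3] decreases with SNR.

Theorem IV.2 identifies a case in which the $1/\varepsilon$ scaling of [3] cannot be improved.

## V. Minimum Landauer Cost of Multi-parameter Regression

Least squares in $d$ dimensions uses about $d/\varepsilon$ samples of $d+1$ numbers each. At a fixed entropy per number, its cost is of order $d^2/\varepsilon$. With enough data, the minimum cost is of the order of the square root of this quantity.

**Theorem V.1 (Minimum cost in every dimension).** *Let $\mathcal W$ be the unit ball of $\mathbb R^d$, and allow all formats. There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $d\ge1$, $\varepsilon\le\varepsilon_0$ and $n\ge Cd^3/\varepsilon$,*
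$$c\left(\frac{d^2}{\varepsilon\ln(n\varepsilon)}+\frac d{\sqrt\varepsilon}\right)\le\Delta E^\star(n,\varepsilon)\le C\left(\frac{d^2}{\varepsilon\ln(n\varepsilon)}+\frac d{\sqrt\varepsilon}\right).$$
*For $\varepsilon\le\varepsilon_0$, the bound $\Delta E^\star(n,\varepsilon)\ge cd/\sqrt\varepsilon$ holds for every $n$.*

Solving $d$ scalar problems, each to accuracy $\varepsilon/d$, would cost order $d^{3/2}/\sqrt\varepsilon$. The learner in Appendix D instead perturbs its current weights in a random direction and loads one bit, which says whether the resulting residual is very large. Directions that trigger the comparator point toward $w$ on average. They drive a normalized gradient descent that improves all coordinates together.

## VI. Energy-cost Aware Scaling Laws

The profit model of [3] has revenue $\rho_I/(1+\varepsilon)$ and energy expenditure $\rho_Jk_BT\,\Delta E$, where $\rho_I$ and $\rho_J$ are the prices of inference and energy. Put $\beta=\rho_Jk_BT/\rho_I$. The fraction of the ideal profit $\rho_I$ that is lost is
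$$\frac{\varepsilon}{1+\varepsilon}+\beta\,\Delta E.\tag{4}$$
For least squares at entropy $h$ per sample, $\varepsilon=1/(n-2)$ and $\Delta E\approx hn$. The minimum of (4) is then about $2\sqrt{h\beta}$. Optimizing the format changes the exponent.

**Corollary VI.1 (Optimal profit exponent).** *In either setting of Theorem IV.1, take $\Delta E=\Delta E^\star(n,\varepsilon)$ and fix a sufficiently small $\varepsilon_0$. The infimum of (4) over $n$ and $\varepsilon\le\varepsilon_0$ is $\Theta(\beta^{2/3})$ as $\beta\to0$.*

*Proof.* By (3), $\inf_n\Delta E^\star(n,\varepsilon)=\Theta(\varepsilon^{-1/2})$. The function $\varepsilon+\beta\varepsilon^{-1/2}$ has minimum of order $\beta^{2/3}$, attained at $\varepsilon$ of that order. ∎

## VII. Discussion

The cost of floating-point regression grows with the dataset because every sample is loaded at the same entropy. When the format can be chosen, additional samples let the learner wait for more informative events. This lowers the cost from order $d^2/\varepsilon$ to order $d/\sqrt\varepsilon$ and no further. Since entropy production is nonnegative, the lower bounds also apply to the heat of any physical implementation within the convention.

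The constructions show what the convention permits and are not hardware proposals. As in [3], acquiring and quantizing samples is free, and time is not priced. The constructions rely on Gaussian tails, and reaching the floor takes exponentially many samples. The constants in Theorem V.1 are large and have not been optimized.

Two questions remain open. The constant at the floor (3) is determined only within a factor of about seven, and Theorem V.1 does not give the minimum cost for $d/\varepsilon\lesssim n\lesssim d^3/\varepsilon$.

## Appendix A. Bounding the Score by the Entropy

Bins of Lebesgue measure zero can be ignored. Every other bin has a positive probability that is smooth in $w$.

Let $z_0$ be a most likely symbol and put $q=1-p_{z_0}$. Then $q\le\ln(1/p_{z_0})\le H$.

If $G$ is a standard exponential variable and $F$ is an event of positive probability, then
$$\mathbb E[G\mid F]\le1+\ln\frac1{\mathbb P(F)}.\tag{5}$$
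To see this, take $a=\ln(1/\mathbb P(F))$ in $G\le a+(G-a)_+$ and use $\mathbb E(G-a)_+=e^{-a}$.

*Proof of Lemma III.1.* The variable $G=(X^2+\xi^2)/2$ is standard exponential. Set $g(z)=(\mathbb E[G\mid Z=z]-1)_+$. By (5), $\mathbb E g\le H$.

Let $U'$ be $U$ clipped to $[-\kappa_0g,\kappa_0g]$, and let $U''=U-U'$. The first claim is immediate.

For the second claim, use $g^2\le sg+g(g-s)_+$. The function $x(x-s)_+$ is convex and nondecreasing on $[0,\infty)$, and $g\le\mathbb E[G\mid Z]$. Jensen's inequality gives
$$\mathbb E[g(g-s)_+]\le\mathbb E[G(G-s)_+]=(s+2)e^{-s}.$$

For the third claim, we first find a variable $D\ge0$ such that
$$|S|\le\kappa_0G+D\ \text{ on }\{Z\ne z_0\},\qquad \mathbb E D^2\le8H.\tag{6}$$
For an arbitrary format, $D=0$ works because $|S|\le G$.

For a register-wise format, let $A\times B$ be the bin of $z_0$. The variables
$$\zeta_1=\frac{Y}{\sqrt{1+w^2}},\qquad \zeta_2=\frac{X-w\xi}{\sqrt{1+w^2}}$$
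are independent standard normals with $\zeta_1^2+\zeta_2^2=2G$, and
$$S=\frac{w}{1+w^2}(\zeta_1^2-\zeta_2^2)+\frac{1-w^2}{1+w^2}\,\zeta_1\zeta_2.$$
Hence $|S|\le\kappa(w)G+|\zeta_1\zeta_2|$. The first part of (6) therefore holds with
$$D=|X\xi|\,\mathbf 1\{X\notin A\}+|\zeta_1\zeta_2|\,\mathbf 1\{X\in A,\ Y\notin B\}.$$
Since $\xi$ is independent of $X$ and $\zeta_2$ is independent of $Y$, (5) gives
$$\mathbb E D^2\le\mathbb E[X^2\mathbf 1\{X\notin A\}]+\mathbb E[\zeta_1^2\mathbf 1\{Y\notin B\}]\le4\,\mathbb E[G\mathbf 1\{Z\ne z_0\}]\le4(q+H)\le8H.$$

By (6), $|U''(z)|\le1+\mathbb E[D\mid Z=z]$ for $z\ne z_0$. These symbols contribute at most $(\sqrt q+\sqrt{8H})^2\le15H$ to $\mathbb E\,U''^2$.

Finally, $\mathbb E S=0$ and $\mathbb E S^2=1$ give $p_{z_0}|U(z_0)|=|\mathbb E[S\mathbf 1\{Z\ne z_0\}]|\le\sqrt q$. The symbol $z_0$ thus contributes at most $\min\{1,q/p_{z_0}\}\le2q\le2H$. ∎

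*Proof of Lemma III.2.* For a unit vector $u$, we have $|u\cdot S|\le((u\cdot X)^2+\xi^2)/2$, which is standard exponential. Thus $\|U(z)\|\le1+\ln(1/p_z)$ by (5). The symbols $z\ne z_0$ contribute at most $q+H\le2H$ to $\mathbb E\|U\|$. Since $\mathbb E U=0$, the symbol $z_0$ contributes no more than they do.

For the second claim, we apply the sub-Gaussian bound of [5] to a truncated score. Let $S_1=S\mathbf 1\{\xi^2\le s\}$. Then $\mathbb E e^{\lambda u\cdot S_1}\le e^{\lambda^2s/2}$, so Jensen's inequality gives
$$\lambda\,u\cdot\mathbb E[S_1\mid Z=z]\le\ln(1/p_z)+\lambda^2s/2.$$
Optimizing over $u$ and $\lambda$ and averaging over $z$ yields $\mathbb E\|\mathbb E[S_1\mid Z]\|^2\le2sH$. The remainder satisfies
$$\mathbb E\|S-S_1\|^2\le d\,e^{-s/4}\,\mathbb E[\xi^2e^{\xi^2/4}]=2^{3/2}d\,e^{-s/4}.$$
The triangle inequality in $L^2$ completes the proof. ∎

## Appendix B. Lower Bounds on the Landauer Cost

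Let $\bar H=\sup_{w\in\mathcal W}H(Z^n)$. By (1) and the limit on the output,
$$\sup_w\Delta E(w)\ge\bar H-d\varepsilon^{-1/4}.\tag{7}$$

Given the seed and the past, step $k$ applies a fixed format to a fresh sample. Let $U_k$ and $H_k$ be the score and entropy of that format. The score of the transcript is $\mathcal S=\sum_kU_k$. The $U_k$ are martingale differences, and $\sum_k\mathbb E H_k=H(Z^n)\le\bar H$.

**Lemma B.1 (Accuracy forces a large score).** *If a learner is $\varepsilon$-accurate on a cube $I$ of side $\ell$, then*
$$\frac d{\sqrt\varepsilon}\le\sup_{w\in I}\big(\mathbb E\|\mathcal S\|^2\big)^{1/2}+\frac{2\pi\sqrt d}{\ell},\qquad \frac{2d}{3\sqrt{3\varepsilon}}\le\sup_{w\in I}\mathbb E\|\mathcal S\|+\frac{2\pi\sqrt d}{\ell}.$$

*Proof.* Draw $w$ from the density $\varphi(w)=\prod_j(2/\ell)\cos^2(\pi(w_j-b_j)/\ell)$ on $I$, where $b$ is the center of $I$. This density vanishes on the boundary, and $\mathbb E\|\nabla\ln\varphi\|^2=4\pi^2d/\ell^2$.

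For each vector field $\psi$ used below, integration by parts in $w$, with the seed and transcript fixed, gives
$$\mathbb E\big[(\operatorname{div}\psi)(\hat W-w)\big]=\mathbb E\big[\psi(\hat W-w)\cdot(\mathcal S+\nabla\ln\varphi)\big].$$
Taking $\psi(x)=x$ and applying Cauchy–Schwarz gives the first inequality, which is a form of the van Trees bound [8].

For the second, take $\psi(x)=x/\sqrt{\|x\|^2+2\varepsilon}$. Then $\|\psi\|\le1$ and
$$\operatorname{div}\psi(x)\ge\frac{2d\varepsilon}{(\|x\|^2+2\varepsilon)^{3/2}}.$$
The right side is convex and decreasing in $\|x\|^2$. By Jensen's inequality, its expectation at $x=\hat W-w$ is at least $2d\varepsilon/(3\varepsilon)^{3/2}$. ∎

### A. One Parameter

Let $I\subset\mathcal W$ be an interval of length $\ell$. Put $\kappa_I=1$ for arbitrary formats and $\kappa_I=\max_I\kappa(w)$ for register-wise formats. Split each $U_k$ as in Lemma III.1.

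Since $\mathbb E\mathcal S^2=\sum_k\mathbb E U_k^2$, Minkowski's inequality and Lemma B.1 give
$$\frac1{\sqrt\varepsilon}-\frac{2\pi}\ell\le\kappa_I\sqrt{s\bar H+n(s+2)e^{-s}}+\sqrt{17\bar H}.\tag{8}$$

Next, subtract from $U_k'$ and $U_k''$ their conditional means given the past. These two means sum to zero, so $\mathcal S$ is unchanged. The sum of the centered $U_k'$ has $L^1$ norm at most $2\kappa_I\bar H$. The centered $U_k''$ are orthogonal, so their sum has $L^2$ norm at most $\sqrt{17\bar H}$. Therefore
$$\frac2{3\sqrt{3\varepsilon}}-\frac{2\pi}\ell\le2\kappa_I\bar H+\sqrt{17\bar H}.\tag{9}$$

*Lower bounds in Theorem IV.1.* Fix $I$ and take $s=L+2\ln L$ in (8). As $L\to\infty$,
$$n(s+2)e^{-s}=\frac{s+2}{\varepsilon L^2}=o(1/\varepsilon).$$
Hence $(1-o(1))/\sqrt\varepsilon\le(\kappa_I\sqrt s+\sqrt{17})\sqrt{\bar H}$, which gives $\bar H\ge(1-o(1))/(\kappa_I^2\varepsilon L)$.

Inequality (9) does not involve $n$, and it gives $\bar H\ge(1-o(1))/(3\sqrt3\,\kappa_I\sqrt\varepsilon)$.

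The correction in (7) is $o(\varepsilon^{-1/2})$, which is negligible in both (2) and (3). In setting (b), finish by shrinking $I$ to a minimizer of $\kappa(w)$. ∎

*Lower bound in Theorem IV.2.* Choose $I\subset\mathcal W$ of length $40\sqrt\varepsilon$ containing $0$. Then $\kappa_I\le80\sqrt\varepsilon$, and (9) becomes
$$0.22\le160\,\varepsilon\bar H+\sqrt{17\,\varepsilon\bar H}.$$
This forces $\varepsilon\bar H>1/1500$. Now apply (7). ∎

### B. Any Dimension

*Lower bounds in Theorem V.1.* Apply Lemma B.1 to the cube of side $2/\sqrt d$ inscribed in the unit ball. Summing Lemma III.2 over the steps gives
$$\frac{2d}{3\sqrt{3\varepsilon}}-\pi d\le4\bar H,\qquad \frac d{\sqrt\varepsilon}-\pi d\le\sqrt{2s\bar H}+\sqrt{3nd\,e^{-s/4}}.$$
For small $\varepsilon$, the first inequality gives $\bar H\ge d/(11\sqrt\varepsilon)$ for every $n$. By (7), the worst-case cost is then at least $\bar H/2$.

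In the second inequality, take $s=4\ln(12n\varepsilon/d)$. The last term equals $d/(2\sqrt\varepsilon)$, so $\bar H\ge d^2/(32s\varepsilon)$ for small $\varepsilon$. When $n\varepsilon\ge12d^3$, we have $0<s\le8\ln(n\varepsilon)$. ∎

## Appendix C. Learning a Slope from Waiting Times

If $V\sim\mathcal N(0,v)$, the probability that $|V|>b$ is $P=\operatorname{erfc}\sqrt\lambda$, where $\lambda=b^2/(2v)$. We use the standard bounds [13, 7.1.13]
$$\frac{2e^{-x^2}}{\sqrt\pi\,(x+\sqrt{x^2+2})}\le\operatorname{erfc}x\le\frac{e^{-x^2}}{\sqrt\pi\,x}\qquad(x>0).\tag{10}$$
The upper bound implies
$$\frac{d\ln P}{d\ln v}=\frac{\sqrt\lambda\,e^{-\lambda}}{\sqrt\pi\operatorname{erfc}\sqrt\lambda}\ge\lambda.\tag{11}$$

**Lemma C.1 (Logarithm of a waiting time).** *Let $\tau$ be the time of the $N$th success in independent trials with success probability $P$. If $N\ge2$, then $\mathbb E\ln^2(\tau P/N)\le1/(N-1)$. If $N=1$, then $\mathbb E(\ln(\tau P)+\gamma_e)^2\to\pi^2/6$ as $P\to0$, where $\gamma_e$ is Euler's constant.*

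*Proof.* For $N\ge2$, combine the inequality $\ln^2x\le x+1/x-2$ with $\mathbb E\tau=N/P$ and Haldane's identity $\mathbb E[1/(\tau-1)]=P/(N-1)$ [10].

For $N=1$, write $\tau=\lceil G/a\rceil$, where $G$ is standard exponential and $a=-\ln(1-P)$. Then
$$0\le\ln(\tau a)-\ln G\le\ln(1+a/G),$$
and the right side tends to zero in $L^2$ by dominated convergence. Also $a/P\to1$, and $\ln G$ has mean $-\gamma_e$ and variance $\pi^2/6$. ∎

*Upper bounds in Theorem IV.1.* Fix $\eta\in(0,1/10]$. The learner has two parameters, an integer $N\ge1$ and a level $t$ that is sufficiently large in terms of $\eta$. Implied constants depend only on $\eta$ and $\mathcal W$.

**Calibration.** Load the signs of $X$ and $Y$ for $m$ samples. They agree with probability $1/2+\arctan(w)/\pi$. Let $\tilde w\in\mathcal W$ be the slope for which this probability is closest to the observed frequency. The inverse map is Lipschitz on the relevant range. By Hoeffding's inequality, $m=O(\ln(1/\varepsilon))$ therefore ensures $\mathbb P(|\tilde w-w|>\eta)\le\varepsilon^2$. Put $I=\mathcal W\cap[\tilde w-\eta,\tilde w+\eta]$.

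**The comparator.** Let $V=Y-cX$, with $c=\tilde w-1$ in setting (a) and $c=0$ in setting (b). Its variance is $v(w)=1+(w-c)^2$. In both settings $v$ is monotone on $I$, and
$$(1-\eta)\kappa\le\left|\frac{d\ln v}{dw}\right|\le1\quad\text{on }I.$$
Load $\mathbf 1\{|V|>b\}$, where $b^2=2t\max_Iv$. This format is register-wise in setting (b).

For $w\in I$ we have $t\le\lambda\le e^{2\eta}t$. Since $e^{2\eta}<1+3\eta$, (10) and (11) show that the firing probability satisfies
$$e^{-(1+3\eta)t}\le P(w)\le e^{-t},\qquad \left|\frac{d\ln P}{dw}\right|\ge(1-\eta)\kappa t.\tag{12}$$

**Stopping.** Let $K=\lceil te^{(1+3\eta)t}\rceil$. Stop at the time $\tau$ of the $N$th firing, or time out after $2NK$ samples.

If $w\in I$, a block of $K$ samples has no firing with probability at most $e^{-t}$. A timeout requires more than $N$ of the $2N$ blocks to be empty. Its probability is therefore at most $4^Ne^{-Nt}\le e^{-Nt/2}$.

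**The estimate.** After a timeout, use $\tilde w$. Otherwise choose the point of $I$ at which $\ln P$ is closest to $\ln(N/\tau)$, or to $-\ln\tau-\gamma_e$ when $N=1$. Round the result to a uniform grid of $\lceil1/\varepsilon\rceil+1$ points in $\mathcal W$.

By (12) and Lemma C.1,
$$\big(\mathbb E(\hat W-w)^2\big)^{1/2}\le\frac{\sigma_N}{(1-\eta)\kappa t}+O\big(\varepsilon+e^{-Nt/4}\big),\tag{13}$$
where $\sigma_N=(N-1)^{-1/2}$ for $N\ge2$ and $\sigma_1=(1+\eta)\pi/\sqrt6$. The last term accounts for failed calibration, timeout and rounding.

**Resources.** The comparator produces a binary string of length $2NK$, padded with zeros, that has at most $N$ ones. There are at most $(2eK)^N$ such strings, and $2eK\le e^{(1+4\eta)t}$. Thus, for every $w$,
$$\Delta E(w)\le m\ln4+(1+4\eta)Nt.\tag{14}$$
The learner uses at most $m+Ne^{(1+4\eta)t}$ samples.

**Parameters for (2).** Take
$$t=\frac L{1+4\eta},\qquad N=1+\left\lceil\frac1{(1-\eta)^4\kappa^2t^2\varepsilon}\right\rceil.$$
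Then $Nt\ge\varepsilon^{-1/2}$, so (13) is at most $(1-\eta)\sqrt\varepsilon+O(\varepsilon)\le\sqrt\varepsilon$.

Because $t\to\infty$, eventually $N\le1/(2\varepsilon)$. The number of samples is then at most $m+n/2\le n$.

Because $L\sqrt\varepsilon\to0$, the bound (14) equals
$$(1+o(1))\frac{(1+4\eta)^2}{(1-\eta)^4\kappa^2\varepsilon L}.$$

**Parameters for (3).** Take $N=1$ and $t=\sigma_1/((1-\eta)^2\kappa\sqrt\varepsilon)$. Again (13) is at most $\sqrt\varepsilon$. The learner uses $e^{O(1/\sqrt\varepsilon)}$ samples, which is eventually at most $n$, and its cost is at most $(1+4\eta+o(1))t$.

Letting $\eta\to0$ proves both upper bounds. ∎

*Upper bound in Theorem IV.2.* The calibration stage alone has mean squared error $O(1/m)$ and cost at most $m\ln4$. Take $m$ to be a sufficiently large multiple of $1/\varepsilon$, and round as above. ∎

## Appendix D. Gradient Descent on Threshold Crossings

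Let $c$ be a point of the unit ball, let $\delta=w-c$, and let $t\ge1$. A *probe at level $t$* uses $K=\lceil e^{12t}\rceil$ samples. For each sample it takes a fresh uniform unit vector $u$ from the seed and loads
$$\mathbf 1\big\{(Y-(c-u)\cdot X)^2>20t\big\}.$$
At the first firing, it returns the corresponding direction as $\hat u$ and skips its remaining samples. If there is no firing, it returns $\hat u=0$. For each seed, a probe has at most $K+1\le e^{13t}$ transcripts.

**Lemma D.1 (A probe points toward the true weights).** *If $\delta\ne0$, then $\mathbb E\hat u=\alpha\,\delta/\|\delta\|$, where*
$$\alpha\ge\frac12\cdot\frac{t\|\delta\|}{5d+t\|\delta\|}.$$

*Proof.* Given $u$, the residual is a centered normal variable with variance
$$v=1+\|\delta+u\|^2=2+\|\delta\|^2+2x,\qquad x=\delta\cdot u.$$
For $|x|\le\|\delta\|\le2$ we have $v\in[1,10]$. Let $F(x)$ be the firing probability. By (10) and (11),
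$$F(x)\ge\operatorname{erfc}\sqrt{10t}\ge e^{-12t},\qquad (\ln F)'(x)\ge\frac{10t}{v}\cdot\frac2v\ge\frac t5.$$
The probe therefore fires with probability at least $1-1/e>1/2$.

Conditioned on a firing, $\hat u$ has density proportional to $F(\delta\cdot u)$ on the sphere. By symmetry, its mean is parallel to $\delta$.

The function $F(x)e^{-tx/5}$ is nondecreasing, and nondecreasing functions of $x$ are nonnegatively correlated under any law. Hence the mean of $x$ under this density is at least its mean under the density proportional to $e^{tx/5}$.

Under the latter density, the mean of $x/\|\delta\|$ is the Bessel ratio $A_d(y)=I_{d/2}(y)/I_{d/2-1}(y)$, with $y=t\|\delta\|/5$. The recurrence $I_{\nu-1}-I_{\nu+1}=(2\nu/y)I_\nu$ [13, 9.6.26] gives $1/A_d=d/y+A_{d+2}$. Since $A_{d+2}$ is the mean of a coordinate of a unit vector, it is at most $1$. Thus $A_d(y)\ge y/(d+y)$. ∎

*Upper bound in Theorem V.1.* Fix $t\ge1$. Let $r_j=(4/5)^j$, and let $J$ be the least index with $r_J\le\sqrt\varepsilon/5$. For $0\le j<J$, set
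$$t_j=\min\{t,\ d/r_j\},\qquad a_j=\frac{t_jr_j}{22d},\qquad B_j=\left\lceil\frac{800(J-j)}{a_j^2}\right\rceil.$$
The factor $J-j$ gives extra repetitions to the early phases, as in phase estimation [14].

Start at $c_0=0$. In phase $j$, run $B_j$ probes at level $t_j$ around $c_j$ and average their outputs. Move a distance $r_j/4$ in the direction of this average, or stay in place if it is zero. Project onto the unit ball to obtain $c_{j+1}$. Projection does not increase the distance to $w$. Write $\delta_j=w-c_j$.

**One phase.** Say that phase $j$ *fails* if $\|\delta_j\|\le r_j$ but $\|\delta_{j+1}\|>r_{j+1}$.

If $\|\delta_j\|<r_j/2$, then $\|\delta_{j+1}\|\le3r_j/4$, so the phase cannot fail.

If $r_j/2\le\|\delta_j\|\le r_j$, then Lemma D.1 and $t_jr_j\le d$ give $\alpha\ge a_j$. We use the vector Hoeffding inequality [15, Thm. 3.5]: the average of $B$ independent centered vectors of norm at most $2$ has norm at least $x$ with probability at most $2e^{-Bx^2/8}$.

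Except with probability $2e^{-(J-j)}$, the average of the probes is therefore within $a_j/10$ of its mean. Its angle with $\delta_j$ then has cosine at least $0.99$, and
$$\|\delta_{j+1}\|^2\le\|\delta_j\|^2-0.495\,r_j\|\delta_j\|+r_j^2/16\le0.57\,r_j^2<r_{j+1}^2.$$
Thus phase $j$ fails with probability at most $2e^{-(J-j)}$.

**Accuracy.** If no phase fails, then $\|\delta_J\|\le r_J$. If the first failure is in phase $j$, then
$$\|\delta_J\|\le r_j+\sum_{i\ge j}r_i/4=9r_j/4.$$
Consequently,
$$\mathbb E\|\delta_J\|^2\le r_J^2\left(1+\frac{81}8\sum_{i\ge1}\Big(\frac{25}{16e}\Big)^i\right)\le15r_J^2\le0.6\,\varepsilon.$$
Round $c_J$ to an $\varepsilon$-net of the unit ball with at most $(3/\varepsilon)^d$ points. For small $\varepsilon$, the result is $\varepsilon$-accurate and fits in the output register.

**Resources.** Counting transcripts and using $1/t_j\le1/t+r_j/d$, we obtain
$$\Delta E(w)\le\sum_{j<J}13\,t_jB_j=O\left(\sum_{j<J}(J-j)\Big(\frac{d^2}{t\,r_j^2}+\frac d{r_j}\Big)\right)=O\left(\frac{d^2}{t\varepsilon}+\frac d{\sqrt\varepsilon}\right),$$
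with absolute implied constants.

Since $t_j\ge1$, we also have $\sum_jB_j=O(d^2/\varepsilon)$. The learner therefore uses at most $C_1d^2e^{12t}/\varepsilon$ samples, for an absolute constant $C_1$.

Finally, take $t=\ln(n\varepsilon)/72$. If $n\varepsilon\ge Cd^3$ with $C$ large enough, then $t\ge1$ and $d^2\le(n\varepsilon)^{2/3}$. The number of samples is at most $C_1(n\varepsilon)^{5/6}/\varepsilon\le n$, and the cost is $O\big(d^2/(\varepsilon\ln(n\varepsilon))+d/\sqrt\varepsilon\big)$. ∎
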